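\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{assumption}[lemma]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\A}{\mathbb{A}}
\newcommand{\bb}{\mathbb{B}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\hc}{\hat{c}}
\newcommand{\cs}{\hat{c}^{\sharp}}
\newcommand{\cf}{\hat{c}^{\flat}}
\newcommand{\eps}{\varepsilon}

\title{Solutions for Zero-Sum Two-Player Games with General Decision Spaces and Coercive Mixed Strategies}
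\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper proves the existence of solutions for zero-sum games whose payoff function is lower semi-continuous in the minimizer's decision, upper semi-continuous in the maximizer's decision, and possibly unbounded in both directions. It strengthens a theorem of Feinberg, Kasyanov, and Zgurovsky in two ways. First, the decision spaces need not be metrizable, separable, or Hausdorff, and the payoff function need not be jointly measurable. Second, inf/sup-compactness against a pure strategy is weakened to coercivity against a mixed strategy. On Polish spaces this weaker condition is also necessary for solvability to persist under bounded continuous perturbations. The main tool is a Lusin-type theorem: a lower/upper semi-continuous function is jointly continuous on compact rectangles of almost full measure. This theorem also removes the auxiliary hypotheses from Mertens' minimax theorem for compact games. A number guessing game with many boxes serves as an illustration.
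\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns saddle points in mixed strategies for a game in which Player~I chooses $a\in\A$, Player~II chooses $b\in\bb$, and Player~I pays $c(a,b)$. The function $c$ is lower semi-continuous in $a$ and upper semi-continuous in $b$. No convexity is assumed, neither decision space has to be compact, and $c$ may be unbounded in both directions.

The closest earlier result is due to Feinberg, Kasyanov, and Zgurovsky \cite[Theorem~3.9]{FKZ}. They call a strategy sensible if its expected payoff is defined against every strategy of the opponent, and they obtain a solution in sensible strategies under three groups of hypotheses:
\begin{itemize}
\item[(H1)] $\A$ and $\bb$ are Borel subsets of Polish spaces, and $c$ is jointly measurable;
\item[(H2)] $c(\cdot,b_0)$ is inf-compact for some $b_0\in\bb$, and $c(a_0,\cdot)$ is sup-compact for some $a_0\in\A$;
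\item[(H3)] each unsensible strategy has a strictly worse guarantee than some sensible strategy of the same player.
\end{itemize}
Hypothesis (H3) follows from the conclusions of their theorem, and we keep it. Our main result, Theorem~\ref{th:main}, gives all their conclusions without (H1), and with the decisions $a_0,b_0$ in (H2) replaced by arbitrary mixed strategies. The second change matters already for Euclidean decision sets. It is also sharp. By Theorem~\ref{th:nec}, if a game on Polish spaces has a solution after every bounded continuous perturbation, then it satisfies the new condition.

For compact decision spaces and payoffs bounded on one side, the reference result is the theorem of Mertens~\cite{Mer}; see also Mertens et al.~\cite[Theorem~I.2.4]{MSZ}. It gives a value in finitely supported strategies. Mertens aimed at a theorem stated only in terms of the sets $\A,\bb$ and the function $c$. His theorem, however, requires one of three auxiliary hypotheses: $c$ is measurable for products of regular measures, or one space has a countable base, or one space is Hausdorff. To our knowledge, it has not been known whether all three can be omitted. Corollary~\ref{cor:mertens} shows that they can. The issue is a real one, since for general bounded payoffs with weak measurability properties, even the consistency of the two players' expected payoffs is undecidable; see Fey~\cite{Fey}. Other recent results on general decision sets are of a different kind. Holzman~\cite{Hol} characterizes the win-lose games all of whose subgames have values, and Khan et al.~\cite{KPS} obtain equilibria for bounded payoffs in finitely additive strategies.

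The proofs rest on Theorem~\ref{th:lusin}. It states that, for any two regular probability measures, $c$ is jointly continuous and product measurable on a rectangle whose sides have measures close to one. Measurability of lower/upper semi-continuous functions is known in the plane (Kempisty~\cite{Kem}) and on products of metric spaces (Lopes-Pinto and Mendes~\cite{LM}). For separately continuous functions on compact Hausdorff spaces see Fremlin~\cite{Fre}. Continuity on large rectangles was studied on standard probability spaces, under the name of proper virtual continuity, by Vershik et al.~\cite{VZP}. Our proof combines an iterated limit argument in the style of Grothendieck~\cite{Gro} with the max-flow min-cut theorem, which is applied to a finite version of the thickness from \cite{VZP}. Once Theorem~\ref{th:lusin} is available, we follow the plan of \cite{Mer,OSCG,FKZ} and combine two lopsided minimax statements. The necessity theorem uses Simons' inequality~\cite{Sim}. The idea that attainment under all bounded continuous perturbations forces tightness comes from James-type theorems such as that of Delbaen~\cite{Del}.

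Section~\ref{sec:def} sets up the model and states the Lusin-type theorem, which is needed to define expected payoffs. The existence and necessity theorems are in Section~\ref{sec:main}. Section~\ref{sec:ex} applies them to a family of number guessing games, and Section~\ref{sec:proofs} contains the proofs.

\section{Definitions and Preliminary Results}\label{sec:def}

Let $S$ be a topological space with Borel $\sigma$-field $\B(S)$. A set is compact if each of its open covers has a finite subcover; no separation axiom is implied. Let $\K(S)$ be the family of closed compact subsets of $S$. A probability measure $\mu$ on $\B(S)$ is \emph{regular} if
\[
\mu(E)=\sup\{\mu(K):K\in\K(S),\ K\subset E\},\qquad E\in\B(S).
\]
The set of regular probability measures is denoted by $\PP(S)$. It is closed under countable convex combinations. Integrals are taken with respect to completed measures. The set of finite convex combinations of Dirac measures is denoted by $\PP^{fs}(S)$. If singletons are closed, then $\PP^{fs}(S)\subset\PP(S)$.

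We give $\PP(S)$ the coarsest topology in which $\mu\mapsto\mu(U)$ is lower semi-continuous for every open set $U$. Then $\mu\mapsto\int f\,d\mu$ is lower semi-continuous whenever $f$ is lower semi-continuous and bounded below. Indeed, such a function $f\ge0$ is the increasing limit of the functions $2^{-n}\sum_{k=1}^{n2^n}\mathbf 1\{f>k2^{-n}\}$. If $S$ is a Borel subset of a Polish space, then $\PP(S)$ is the set of all Borel probability measures with the topology of weak convergence. We write $f^+=\max\{f,0\}$ and $f^-=\max\{-f,0\}$.

\begin{definition}\label{def:game}
A \emph{game} $\{\A,\bb,c\}$ consists of two nonempty topological spaces $\A$ and $\bb$, in which singletons are closed, and a function $c:\A\times\bb\to\R$ such that
\begin{itemize}
\item[(a)] $c(\cdot,b)$ is lower semi-continuous and bounded below for every $b\in\bb$;
\item[(b)] $c(a,\cdot)$ is upper semi-continuous and bounded above for every $a\in\A$.
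\end{itemize}
The \emph{strategies} of Players I and II are the elements of $\PP(\A)$ and $\PP(\bb)$. Decisions are identified with Dirac measures and are called \emph{pure strategies}.
\end{definition}

Conditions (a) and (b) are also assumed in \cite[Theorem~3.9]{FKZ}. Exchanging the players and changing the sign of $c$ produces another game. Hence every statement about one player has a symmetric version for the other.

\begin{remark}\label{rem:T1}
Singletons are required to be closed only to make Dirac measures regular, and this can always be arranged. Given any topology, take as a new base the sets $U\setminus N$ with $U$ open and $N$ finite. The new topology is finer, so closedness and semi-continuity are preserved. Compactness is preserved as well. If sets $U_i\setminus N_i$ cover a compact set $K$, then finitely many $U_i$ cover $K$, and the corresponding sets $U_i\setminus N_i$ miss only finitely many points of $K$.
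\end{remark}

The payoff function of a game need not be $\B(\A)\otimes\B(\bb)$-measurable; see Example~\ref{ex:hilbert}. The next theorem, which is the main technical result of the paper, shows that it can nevertheless be integrated.

\begin{theorem}[Joint continuity on large rectangles]\label{th:lusin}
Let $\A$ and $\bb$ be arbitrary topological spaces, and let $c:\A\times\bb\to\R$ be lower semi-continuous in the first variable and upper semi-continuous in the second. Let $\mu\in\PP(\A)$ and $\nu\in\PP(\bb)$. Then:
\begin{itemize}
\item[\rm(i)] for every $\eps>0$ there are $F\in\K(\A)$ and $G\in\K(\bb)$ with $\mu(\A\setminus F)+\nu(\bb\setminus G)<\eps$ such that the restriction of $c$ to $F\times G$ is jointly continuous and $\B(\A)\otimes\B(\bb)$-measurable;
\item[\rm(ii)] there are Borel sets $A'$ and $B'$ with $\mu(A')=\nu(B')=1$ such that the restriction of $c$ to $A'\times B'$ is $\B(\A)\otimes\B(\bb)$-measurable.
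\end{itemize}
\end{theorem}

Theorem~\ref{th:lusin} is proved in Subsection~\ref{sub:lusin}. The two semi-continuities must be opposite. For instance, $\mathbf 1\{a\le b\}$ is upper semi-continuous on $[0,1]^2$, and (i) fails for it with Lebesgue measure on both factors.

The remaining definitions are those of \cite{FKZ}, carried over to the present setting. By Theorem~\ref{th:lusin}(ii), the integrals $\int c^\pm\,d(\mu\otimes\nu)$ exist, and Tonelli's theorem applies to them. If at least one of them is finite, then their difference $\hc(\mu,\nu)$ is the \emph{expected payoff}, and we say that it is \emph{well-defined}. A strategy is \emph{sensible} if the expected payoff is well-defined against every strategy of the opponent, and \emph{unsensible} otherwise. The corresponding sets are denoted by $\PP^S(\A)$, $\PP^S(\bb)$ and $\PP^U(\A)$, $\PP^U(\bb)$. Finitely supported strategies are sensible by Definition~\ref{def:game}. The \emph{guarantees} of strategies $\mu$ and $\nu$ are
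\[
\cs(\mu):=\sup_{b\in\bb}\hc(\mu,b),\qquad \cf(\nu):=\inf_{a\in\A}\hc(a,\nu).
\]
The function $\cs$ is convex and lower semi-continuous on $\PP(\A)$, being a supremum of such functions. If $\hc(\mu,\nu)$ is well-defined, then
\begin{equation}\label{eq:fubini}
\cf(\nu)\le\int_\A\hc(a,\nu)\,\mu(da)=\hc(\mu,\nu)=\int_\bb\hc(\mu,b)\,\nu(db)\le\cs(\mu).
\end{equation}
Consequently, the \emph{lower and upper values}
\[
v^\flat:=\sup_{\nu\in\PP^S(\bb)}\cf(\nu),\qquad v^\sharp:=\inf_{\mu\in\PP^S(\A)}\cs(\mu)
\]
satisfy $-\infty<\cf(b)\le v^\flat\le v^\sharp\le\cs(a)<+\infty$ for all $a\in\A$ and $b\in\bb$.

\begin{definition}[Value and solution]
If $v^\flat=v^\sharp$, then this number $v$ is the \emph{value} of the game, and we put
\[
\PP^\sharp_v(\A):=\{\mu\in\PP(\A):\cs(\mu)\le v\},\qquad
\PP^\flat_v(\bb):=\{\nu\in\PP(\bb):\cf(\nu)\ge v\}.
\]
A \emph{solution} is a pair $(\mu,\nu)\in\PP^S(\A)\times\PP^S(\bb)$ with
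\[
\hc(\mu,\nu')\le\hc(\mu,\nu)\le\hc(\mu',\nu),\qquad \mu'\in\PP(\A),\ \nu'\in\PP(\bb).
\]
\end{definition}

\section{Main Results and Discussion}\label{sec:main}

We call a function $h$ on a topological space $S$ \emph{coercive} if it is bounded below and each set $\{h\le t\}$, $t\in\R$, is contained in a member of $\K(S)$.

\begin{assumption}\label{as:coer}
{\rm(a)} There is $\nu_0\in\PP(\bb)$ such that $a\mapsto\hc(a,\nu_0)$ is coercive on $\A$.

{\rm(b)} There is $\mu_0\in\PP(\A)$ such that $b\mapsto-\hc(\mu_0,b)$ is coercive on $\bb$.
\end{assumption}

Such strategies $\mu_0$ and $\nu_0$ are called \emph{coercive}. They are not required to be sensible. Let $\Delta(\mu_0)$ be the convex hull of $\mu_0$ and the pure strategies of Player~I, and define $\Delta(\nu_0)$ in the same way for Player~II. The second assumption is (H3), that is, \cite[Assumptions~2.8 and 3.2]{FKZ}.

\begin{assumption}\label{as:sens}
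$\cs(\mu)>v^\sharp$ for $\mu\in\PP^U(\A)$, and $\cf(\nu)<v^\flat$ for $\nu\in\PP^U(\bb)$.
\end{assumption}

Assumption~\ref{as:sens} holds if
\begin{equation}\label{eq:S}
\cs=+\infty\ \text{ on }\PP^U(\A)\qquad\text{and}\qquad\cf=-\infty\ \text{ on }\PP^U(\bb).
\end{equation}
Condition \eqref{eq:S} holds trivially when $c$ is bounded below or above, because then all strategies are sensible. Each of the sufficient conditions in \cite[Theorems~3.1 and 3.7]{FKZ} implies the corresponding half of \eqref{eq:S}.

\begin{theorem}[Existence of a solution]\label{th:main}
Let a game $\{\A,\bb,c\}$ satisfy Assumptions~\ref{as:coer} and \ref{as:sens}. Then:
\begin{itemize}
\item[\rm(i)] the game has a value $v\in\R$ and a solution;
\item[\rm(ii)] the sets $\PP^\sharp_v(\A)$ and $\PP^\flat_v(\bb)$ are nonempty, convex, and compact, and they consist of sensible strategies;
\item[\rm(iii)] the set of all solutions is $\PP^\sharp_v(\A)\times\PP^\flat_v(\bb)$;
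\item[\rm(iv)] $v=\inf_{\mu\in\Delta(\mu_0)}\cs(\mu)=\sup_{\nu\in\Delta(\nu_0)}\cf(\nu)$. In particular, if $\mu_0$ and $\nu_0$ have finite supports, then
\begin{equation}\label{eq:fs}
\inf_{\mu\in\PP^{fs}(\A)}\ \sup_{b\in\bb}\hc(\mu,b)=\sup_{\nu\in\PP^{fs}(\bb)}\ \inf_{a\in\A}\hc(a,\nu).
\end{equation}
\end{itemize}
\end{theorem}

Theorem~\ref{th:main} is proved in Subsection~\ref{sub:main}. Statements (i)--(iii) reduce to \cite[Theorem~3.9]{FKZ} when (H1) holds and $\mu_0,\nu_0$ are pure. Assumption~\ref{as:sens} cannot be weakened without changing the conclusions, since (i) and (ii) imply it. The next theorem is a converse for Assumption~\ref{as:coer}.

\begin{theorem}[Necessity of a coercive strategy]\label{th:nec}
Let $\{\A,\bb,c\}$ be a game in which $\A$ is a Polish space. Suppose that the game with the payoff $c(a,b)-f(a)$ has a solution for every bounded continuous function $f$ on $\A$. Then Assumption~\ref{as:coer}(a) holds.
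\end{theorem}

\begin{corollary}[Characterization of stable solvability]\label{cor:iff}
Let $\A$ and $\bb$ be Polish spaces, and let a game $\{\A,\bb,c\}$ satisfy \eqref{eq:S}. The following statements are equivalent:
\begin{itemize}
\item[\rm(i)] Assumption~\ref{as:coer} holds;
\item[\rm(ii)] the game with the payoff $c+r$ has a solution for every bounded function $r$ that is lower semi-continuous in $a$ and upper semi-continuous in $b$;
\item[\rm(iii)] the game with the payoff $c(a,b)+f(a)+g(b)$ has a solution for all bounded continuous functions $f$ on $\A$ and $g$ on $\bb$.
\end{itemize}
\end{corollary}

Both results are proved in Subsection~\ref{sub:nec}. We do not claim them for spaces that are not Polish. The equivalence becomes false if $\mu_0$ and $\nu_0$ are required to be pure, as in (H2), or even finitely supported; see Examples~\ref{ex:finite} and \ref{ex:cont}.

For compact games, Theorem~\ref{th:main}(iv) gives the minimax equality of Mertens with no auxiliary hypothesis. As a result, the equality can be stated without any reference to topologies or $\sigma$-fields.

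\begin{corollary}[Intrinsic minimax theorem]\label{cor:mertens}
Let $\A$ and $\bb$ be nonempty sets, and let $c:\A\times\bb\to\R$ be bounded below or above. Equality \eqref{eq:fs} holds under either of the following conditions:
\begin{itemize}
\item[\rm(a)] $\A$ and $\bb$ are compact topological spaces, and $c$ is lower semi-continuous in $a$ and upper semi-continuous in $b$;
\item[\rm(b)] every system of inequalities $c(a,b_i)\le t_i$, $i\in I$, in the unknown $a$ is solvable whenever its finite subsystems are, and the same is true for every system $c(a_i,b)\ge t_i$, $i\in I$, in the unknown $b$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) Equality \eqref{eq:fs} does not involve the topologies, so by Remark~\ref{rem:T1} we may assume that singletons are closed. Compactness gives the bounds in Definition~\ref{def:game} and makes every pure strategy coercive. All strategies are sensible, and Theorem~\ref{th:main}(iv) applies.

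(b) Give $\A$ the topology generated by the sets $\{a:c(a,b)>t\}$, and give $\bb$ the topology generated by the sets $\{b:c(a,b)<t\}$. Both spaces are compact by Alexander's subbase theorem, so (a) holds.
\end{proof}

\begin{remark}
The topologies in the proof of (b) are in general neither Hausdorff nor second countable. This is why the auxiliary hypotheses stood in the way of an intrinsic statement. Compactness cannot be relaxed to countable compactness, as a standard example shows. For $c(a,b)=\mathbf 1\{a<b\}$ on the square of the ordinal space $[0,\omega_1)$, the two sides of \eqref{eq:fs} are $1$ and $0$.
\end{remark}

\section{Number Guessing Game with Many Boxes}\label{sec:ex}

In the number guessing game of \cite[Section~4]{FKZ}, each player names one nonnegative number, and the payoff is a function of the difference. In the following extension, each player fills a collection of boxes with numbers and opens one box of the opponent. Only the two revealed numbers are compared.

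Let $T$ be a compact Hausdorff space of boxes, and let $X$ be a Hausdorff space of fillings. Filling $x$ puts the number $\xi(x,t)\in[0,+\infty)$ into box $t$. We assume that $\xi$ is lower semi-continuous in $x$ and upper semi-continuous in $t$, and that $\xi(o,\cdot)=0$ for some $o\in X$. Let $\A=\bb=X\times T$, and for $a=(x,s)$ and $b=(y,t)$ put
\begin{equation}\label{eq:box}
c(a,b):=\varphi\bigl(\xi(x,t)-\xi(y,s)\bigr)+r(a,b).
\end{equation}
Here $\varphi:\R\to\R$ is continuous and nondecreasing, with $\varphi(u)\to\pm\infty$ as $u\to\pm\infty$. The term $r$ is any bounded function that is lower semi-continuous in $a$ and upper semi-continuous in $b$.

\begin{proposition}\label{prop:box}
Suppose that there are $\tau\in\PP(T)$, $\delta>0$, and compact sets $K_n\subset X$ such that
\begin{equation}\label{eq:detect}
\tau\{t:\xi(x,t)\ge n\}\ge\delta,\qquad x\in X\setminus K_n,\quad n=1,2,\ldots.
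\end{equation}
Then \eqref{eq:box} defines a game satisfying \eqref{eq:S}, and the image of $\tau$ under $t\mapsto(o,t)$ is a coercive strategy for each player. Hence the conclusions of Theorem~\ref{th:main} hold.
\end{proposition}

The proof is in Subsection~\ref{sub:box}. Below, $R:=\sup|r|$.

\begin{example}[Finitely many boxes]\label{ex:finite}
Let $T=\{1,\ldots,d\}$, $X=[0,+\infty)^d$, and $\xi(x,t)=x_t$. Then \eqref{eq:detect} holds with $\tau$ uniform, $\delta=1/d$, and $K_n=[0,n]^d$. Thus the game has a solution, and \eqref{eq:fs} holds. If $d\ge2$, then (H2) fails. Indeed, for every $b=(y,t)$ we have $c(\cdot,b)\le\varphi(0)+R$ on the unbounded set $\{(x,s):x_t=0\}$.
\end{example}

\begin{example}[No finitely supported coercive strategy]\label{ex:cont}
Let $T=[0,2\pi]$, $X=\{0,1,\ldots\}$, and $\xi(x,t)=x\max\{-\cos(xt),0\}$. If $\tau$ is uniform and $x\ge1$, then $\xi(x,\cdot)\ge x/2$ with probability $1/3$. Hence \eqref{eq:detect} holds, and the game has a solution. Now let $\nu$ be supported on finitely many points $(y_i,t_i)$. By Dirichlet's simultaneous approximation theorem, infinitely many $x\in X$ satisfy $\cos(xt_i)\ge0$ for all $i$. For these $x$ we have $\hc((x,s),\nu)\le\varphi(0)+R$, so $\nu$ is not coercive.
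\end{example}

\begin{example}[A payoff that is not product measurable]\label{ex:hilbert}
Let $X$ be a real Hilbert space and $T$ its closed unit ball, both with the weak topology. Let $\xi(x,t)=\|x\|+\langle x,t\rangle$. Then \eqref{eq:detect} holds with $\tau$ concentrated at $0$, $\delta=1$, and $K_n=nT$, so the game has a solution. Suppose that $\varphi(u)=u$ and that the cardinality of $X$ exceeds the continuum. The sections $c(\cdot,(0,t))$, $t\in T$, are pairwise distinct, because their differences are unbounded. A product measurable function is measurable with respect to a $\sigma$-field generated by countably many rectangles, and so it has at most continuum many distinct sections. Therefore $c$ is not product measurable for any choice of $\sigma$-fields on $\A$ and $\bb$.
\end{example}

\section{Proofs}\label{sec:proofs}

The four subsections below treat, in order, the Lusin-type theorem, the existence theorem, the necessity results, and the guessing game.

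\subsection{Proof of Theorem~\ref{th:lusin}}\label{sub:lusin}

Throughout this subsection $\A,\bb,c,\mu,\nu$ are as in Theorem~\ref{th:lusin}. For real numbers $\alpha<\beta$, call a rectangle $E\times H$ \emph{$(\alpha,\beta)$-simple} if $c\le\beta$ everywhere on it or $c\ge\alpha$ everywhere on it. Subrectangles of such a rectangle are also $(\alpha,\beta)$-simple.

\begin{lemma}\label{lem:bimeasure}
Let $\alpha<\beta$, and let $\lambda:\B(\A)\times\B(\bb)\to[0,1]$ be finitely additive in each argument, with
\begin{equation}\label{eq:dom}
\lambda(E,H)\le\min\{\mu(E),\nu(H)\},\qquad E\in\B(\A),\ H\in\B(\bb).
\end{equation}
If $\lambda(E,H)=0$ whenever $E\times H$ is $(\alpha,\beta)$-simple, then $\lambda(\A,\bb)=0$.
\end{lemma}

\begin{proof}
For Borel sets $K\subset E$ we have $0\le\lambda(E,H)-\lambda(K,H)\le\mu(E\setminus K)$. Since $\mu$ is regular,
\begin{equation}\label{eq:inner}
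\lambda(E,H)=\sup\{\lambda(K,H):K\in\K(\A),\ K\subset E\},
\end{equation}
and the same holds in the second argument. Call a pair $(F,G)\in\K(\A)\times\K(\bb)$ \emph{heavy} if $\lambda(F,G)>0$. We claim that every heavy pair $(F,G)$ has two properties:
\begin{itemize}
\item[(P1)] there are $b'\in G$ and a heavy pair $(F',G)$ with $F'\subset F$ and $c(\cdot,b')>\beta$ on $F'$;
\item[(P2)] there are $a''\in F$ and a heavy pair $(F,G')$ with $G'\subset G$ and $c(a'',\cdot)<\alpha$ on $G'$.
\end{itemize}

Let $O$ be the union of all open sets $U\subset\A$ with $\lambda(U\cap F,G)=0$. Each compact subset of $O\cap F$ is covered by finitely many of these sets, so \eqref{eq:inner} gives $\lambda(O\cap F,G)=0$. Likewise, the union $W$ of all open sets $V\subset\bb$ with $\lambda(F,V\cap G)=0$ satisfies $\lambda(F,W\cap G)=0$. Thus
\[
\lambda(F\setminus O,G\setminus W)=\lambda(F,G)>0.
\]
The rectangle $(F\setminus O)\times(G\setminus W)$ is therefore not $(\alpha,\beta)$-simple. It contains points $(a',b')$ and $(a'',b'')$ with $c(a',b')>\beta$ and $c(a'',b'')<\alpha$.

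The set $U=\{a:c(a,b')>\beta\}$ is open by lower semi-continuity, and it contains $a'\notin O$. Hence $\lambda(U\cap F,G)>0$. By \eqref{eq:inner}, there is a heavy pair $(F',G)$ with $F'\subset U\cap F$, which proves (P1). The set $\{b:c(a'',b)<\alpha\}$ is open by upper semi-continuity and contains $b''\notin W$. This gives (P2) in the same way.

Suppose that $\lambda(\A,\bb)>0$. By inner regularity in both arguments, there is a heavy pair $(F_0,G_0)$. Applying (P1) and (P2) alternately, we obtain heavy pairs $(F_n,G_n)$ with $F_n\subset F_{n-1}$ and $G_n\subset G_{n-1}$, and points $b_n\in G_{n-1}$ and $a_n\in F_n$, such that
\begin{equation}\label{eq:alt}
c(\cdot,b_n)>\beta\ \text{ on }F_n,\qquad c(a_n,\cdot)<\alpha\ \text{ on }G_n,\qquad n=1,2,\ldots.
\end{equation}
Since $F_0$ and $G_0$ are compact, the sequences $(a_n)$ and $(b_n)$ have cluster points $a^*$ and $b^*$. Since the sets $F_n$ and $G_n$ are closed and decreasing, $a^*\in\bigcap_nF_n$ and $b^*\in\bigcap_nG_n$. By \eqref{eq:alt}, the closed set $\{b:c(a^*,b)\ge\beta\}$ contains every $b_n$, and hence it contains $b^*$. The closed set $\{a:c(a,b^*)\le\alpha\}$ contains every $a_n$, and hence it contains $a^*$. Thus $\beta\le c(a^*,b^*)\le\alpha$, a contradiction.
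\end{proof}

\begin{lemma}\label{lem:grid}
Let $\alpha<\beta$ and $\eps>0$. There are finite families $\mathcal F\subset\K(\A)$ and $\mathcal G\subset\K(\bb)$, each consisting of pairwise disjoint sets, such that
\[
\mu\Bigl(\A\setminus\bigcup\mathcal F\Bigr)+\nu\Bigl(\bb\setminus\bigcup\mathcal G\Bigr)<\eps
\]
and $K\times L$ is $(\alpha,\beta)$-simple for all $K\in\mathcal F$ and $L\in\mathcal G$.
\end{lemma}

\begin{proof}
By regularity, it suffices to find such families of Borel sets and then shrink their members. Suppose that there are no such families of Borel sets.

Let $\mathcal P$ and $\mathcal Q$ be finite partitions of $\A$ and $\bb$ into nonempty Borel cells. Consider the network with an arc of capacity $\mu(P)$ from the source to each $P\in\mathcal P$, an arc of capacity $\nu(Q)$ from each $Q\in\mathcal Q$ to the sink, and an arc of infinite capacity from $P$ to $Q$ whenever $P\times Q$ is not $(\alpha,\beta)$-simple. A cut of finite capacity deletes some cells so that all products of the remaining cells are $(\alpha,\beta)$-simple. Its capacity is the total measure of the deleted cells, which is at least $\eps$ by our supposition. By the max-flow min-cut theorem, there are numbers $z_{PQ}\ge0$, equal to zero when $P\times Q$ is $(\alpha,\beta)$-simple, such that
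\[
\sum_Qz_{PQ}\le\mu(P),\qquad\sum_Pz_{PQ}\le\nu(Q),\qquad\sum_{P,Q}z_{PQ}\ge\eps.
\]
For Borel sets $E$ and $H$ put
\[
\lambda_{\mathcal P,\mathcal Q}(E,H):=\sum_{P\subset E,\ Q\subset H}z_{PQ}.
\]
This function satisfies \eqref{eq:dom}, vanishes when $E\times H$ is $(\alpha,\beta)$-simple, and is at least $\eps$ at $(\A,\bb)$.

Direct the pairs $(\mathcal P,\mathcal Q)$ by refinement. The net $(\lambda_{\mathcal P,\mathcal Q})$ has a cluster point $\lambda$ in the compact space $[0,1]^{\B(\A)\times\B(\bb)}$, and $\lambda$ inherits these three properties. For disjoint Borel sets $E_1$ and $E_2$, the equality
\[
\lambda_{\mathcal P,\mathcal Q}(E_1\cup E_2,H)=\lambda_{\mathcal P,\mathcal Q}(E_1,H)+\lambda_{\mathcal P,\mathcal Q}(E_2,H)
\]
holds as soon as $E_1$ and $E_2$ are unions of cells of $\mathcal P$. Hence $\lambda$ is finitely additive in the first argument, and similarly in the second. This contradicts Lemma~\ref{lem:bimeasure}.
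\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lusin}]
(i) Enumerate the pairs of rational numbers $\alpha<\beta$ as $(\alpha_n,\beta_n)$, $n=1,2,\ldots$. Let $\mathcal F_n$ and $\mathcal G_n$ be given by Lemma~\ref{lem:grid} for $\alpha_n$, $\beta_n$, and $\eps2^{-n}$. The sets
\[
F:=\bigcap_n\bigcup\mathcal F_n,\qquad G:=\bigcap_n\bigcup\mathcal G_n
\]
are closed and compact, and $\mu(\A\setminus F)+\nu(\bb\setminus G)<\eps$. For each $n$, the sets $K\cap F$, $K\in\mathcal F_n$, form a finite disjoint cover of $F$ by closed sets, so they are open in $F$. The same is true for $G$. Therefore
\[
\mathcal R:=\{(K\cap F)\times(L\cap G):K\in\mathcal F_n,\ L\in\mathcal G_n,\ n\ge1\}
\]
is a countable family of Borel rectangles that are open in $F\times G$.

Let $(a,b)\in F\times G$ and $c(a,b)<t$. Choose $n$ with $c(a,b)<\alpha_n<\beta_n<t$, and choose $K\in\mathcal F_n$ and $L\in\mathcal G_n$ with $(a,b)\in K\times L$. This rectangle is $(\alpha_n,\beta_n)$-simple and contains a point where $c<\alpha_n$. Hence $c\le\beta_n<t$ on it. It follows that $\{c<t\}\cap(F\times G)$ is a union of members of $\mathcal R$. By symmetry, so is $\{c>t\}\cap(F\times G)$. Both sets are thus relatively open and product measurable.

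(ii) Let $F^k$ and $G^k$ be given by (i) for $\eps=2^{-k}$. By the Borel--Cantelli lemma, the sets $A':=\liminf_kF^k$ and $B':=\liminf_kG^k$ have full measure. Since $A'\times B'\subset\bigcup_k(F^k\times G^k)$, the restriction of $c$ to $A'\times B'$ is product measurable.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{sub:main}

A subset of $\PP(S)$ is \emph{tight} if for every $\eps>0$ there is $K\in\K(S)$ to which all its members give measure at least $1-\eps$. We need a version of Prokhorov's theorem without separation axioms. Results of this kind, and the maximality argument below, are known; see Tops{\o}e~\cite{Top}, Lembcke~\cite{Lem}, and, for compact spaces, \cite[Section~I.1]{MSZ}. We include a proof of the exact form that we use.

\begin{lemma}\label{lem:prok}
Let $S$ be a topological space. Every net in a tight subset of $\PP(S)$ has a subnet converging to an element of $\PP(S)$.
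\end{lemma}

\begin{proof}
Let $\mathcal A$ be the algebra generated by the open sets, and let $M$ be the set of finitely additive probabilities on $\mathcal A$. The set $M$ is compact in $[0,1]^{\mathcal A}$, so a subnet converges setwise on $\mathcal A$ to some $m_0\in M$. Write $m'\succeq m$ if $m'(F)\ge m(F)$ for all closed sets $F$. The sets $\{m':m'\succeq m\}$ are closed in $M$, so every chain has an upper bound. By Zorn's lemma, there is a maximal $m\succeq m_0$; that is, every $m'\succeq m$ agrees with $m$ on closed sets.

We first show that, for every open set $U$,
\begin{equation}\label{eq:reg}
m(U)=\sup\{m(F):F\subset U,\ F\text{ closed}\}.
\end{equation}
For $E\in\mathcal A$ put $\rho(E):=\inf\{m((E\cap U)\setminus F):F\subset U,\ F\text{ closed}\}$. As the limit of a decreasing net of additive functions, $\rho$ is additive. Moreover, $0\le\rho\le m$, and $\rho$ vanishes on $S\setminus U$ and on closed subsets of $U$. Equality \eqref{eq:reg} means that $\rho(S)=0$.

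Let $\mathcal P\subset\mathcal A$ be a finite partition of $S$. If $P\in\mathcal P$ and $\rho(P)>0$, then the closure of $P$ is not contained in $U$, so it contains a point $s_P\notin U$. Put
\[
m_{\mathcal P}:=m-\rho+\sum_{P:\,\rho(P)>0}\rho(P)\,\delta_{s_P}\in M.
\]
Then $m_{\mathcal P}(S\setminus U)=m(S\setminus U)+\rho(S)$. Also, $m_{\mathcal P}(F)\ge m(F)$ for every closed set $F$ that is a union of cells, because $P\subset F$ implies $s_P\in F$. A cluster point $m'$ of $(m_{\mathcal P})$ under refinement therefore satisfies $m'\succeq m$ and $m'(S\setminus U)=m(S\setminus U)+\rho(S)$. Maximality gives $\rho(S)=0$, which proves \eqref{eq:reg}.

Call $E\in\mathcal A$ approximable if for every $\eps>0$ there are a closed set $F$ and an open set $U$ with $F\subset E\subset U$ and $m(U\setminus F)<\eps$. The approximable sets form an algebra, which contains the open sets by \eqref{eq:reg}. Hence all sets in $\mathcal A$ are approximable. Tightness and $m\succeq m_0$ give $\sup_{K\in\K(S)}m(K)=1$. Thus $m$ is inner regular with respect to $\K(S)$.

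Let $E_n\in\mathcal A$ decrease to $\emptyset$, and choose $K_n\in\K(S)$ with $K_n\subset E_n$ and $m(E_n\setminus K_n)<\eps2^{-n}$. By compactness, $K_1\cap\dots\cap K_N=\emptyset$ for some $N$, and then $m(E_N)<\eps$. So $m$ is countably additive and extends to a probability measure $\mu$ on $\B(S)$. The Borel sets that are approximable for $\mu$ form a $\sigma$-field containing $\mathcal A$. Together with $\sup_{K\in\K(S)}\mu(K)=1$, this shows that $\mu\in\PP(S)$. Finally, $\mu(U)\le m_0(U)$ for all open sets $U$, so the subnet converges to $\mu$.
\end{proof}

\begin{lemma}\label{lem:lop}
Let Assumption~\ref{as:coer}(a) hold, and put $h:=\hc(\cdot,\nu_0)$ and $w:=\sup_{\nu\in\Delta(\nu_0)}\cf(\nu)$. Then:
\begin{itemize}
\item[\rm(i)] for every $\gamma\in\R$ the set $\{\mu\in\PP(\A):\int h\,d\mu\le\gamma\}$ is tight;
\item[\rm(ii)] there is $\mu^*\in\PP(\A)$ with $\cs(\mu^*)\le w$.
\end{itemize}
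\end{lemma}

\begin{proof}
(i) The function $h$ is bounded below, and it is finite by Definition~\ref{def:game}(b). By Theorem~\ref{th:lusin}(ii), it is $\mu$-measurable for every $\mu\in\PP(\A)$. Let $\ell:=\inf h$, let $t>\ell$, and let $K\in\K(\A)$ contain $\{h\le t\}$. If $\int h\,d\mu\le\gamma$, then $\mu(\A\setminus K)\le(\gamma-\ell)/(t-\ell)$. This bound tends to $0$ as $t\to+\infty$.

(ii) The number $w$ is finite, since $\cf(b)\le w\le\cs(a)$ for all $a$ and $b$. Let $\eps\in(0,1]$, and let $J$ consist of $\nu_0$ and finitely many pure strategies of Player~II. We claim that some $\mu_{J,\eps}\in\PP^{fs}(\A)$ satisfies
\begin{equation}\label{eq:J}
\hc(\mu_{J,\eps},\nu)<w+\eps,\qquad\nu\in J.
\end{equation}
Otherwise the convex set $\{(\hc(\mu,\nu))_{\nu\in J}:\mu\in\PP^{fs}(\A)\}\subset\R^J$ does not meet the open convex set $(-\infty,w+\eps)^J$. Separating these sets gives a probability vector $(q_\nu)_{\nu\in J}$ with $\sum_\nu q_\nu\hc(a,\nu)\ge w+\eps$ for all $a\in\A$. Since $\sum_\nu q_\nu\nu\in\Delta(\nu_0)$, this contradicts the definition of $w$.

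Direct the pairs $(J,\eps)$ by increasing $J$ and decreasing $\eps$. By \eqref{eq:J}, $\int h\,d\mu_{J,\eps}\le w+1$. By (i) and Lemma~\ref{lem:prok}, a subnet converges to some $\mu^*\in\PP(\A)$. For each $b\in\bb$ the function $\hc(\cdot,b)$ is lower semi-continuous on $\PP(\A)$, and $b\in J$ eventually. Hence \eqref{eq:J} gives $\hc(\mu^*,b)\le w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $h$, $w$, and $\mu^*$ be as in Lemma~\ref{lem:lop}. Every $\nu\in\PP(\bb)$ satisfies $\cf(\nu)\le v^\flat$. For sensible $\nu$ this follows from the definition of $v^\flat$, and for unsensible $\nu$ it follows from Assumption~\ref{as:sens}. Thus $\cs(\mu^*)\le w\le v^\flat\le v^\sharp$. By Assumption~\ref{as:sens}, the strategy $\mu^*$ is sensible, and so $v^\sharp\le\cs(\mu^*)$. Therefore
\[
\cs(\mu^*)=w=v^\flat=v^\sharp.
\]
This shows that the value $v$ exists, that $\PP^\sharp_v(\A)\ne\emptyset$, and that $v=\sup_{\nu\in\Delta(\nu_0)}\cf(\nu)$. The symmetric argument gives $\PP^\flat_v(\bb)\ne\emptyset$ and $v=\inf_{\mu\in\Delta(\mu_0)}\cs(\mu)$. This proves (iv).

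The set $\PP^\sharp_v(\A)$ is convex and closed, because $\cs$ is convex and lower semi-continuous. Its elements are sensible by Assumption~\ref{as:sens}. Hence \eqref{eq:fubini} applies to $(\mu,\nu_0)$ for every $\mu\in\PP^\sharp_v(\A)$, and it gives $\int h\,d\mu\le v$. By Lemmas~\ref{lem:lop}(i) and \ref{lem:prok}, every net in $\PP^\sharp_v(\A)$ has a subnet converging to a point of this set. So the set is compact. By symmetry, (ii) holds.

If $\mu\in\PP^\sharp_v(\A)$ and $\nu\in\PP^\flat_v(\bb)$, then both strategies are sensible, and \eqref{eq:fubini} gives
\[
\hc(\mu,\nu')\le v\le\hc(\mu',\nu),\qquad\mu'\in\PP(\A),\ \nu'\in\PP(\bb).
\]
In particular, $\hc(\mu,\nu)=v$, and $(\mu,\nu)$ is a solution. Conversely, every solution $(\mu,\nu)$ satisfies $v\le\cs(\mu)\le\hc(\mu,\nu)\le\cf(\nu)\le v$. This proves (iii) and completes the proof of (i).
\end{proof}

\subsection{Proofs of Theorem~\ref{th:nec} and Corollary~\ref{cor:iff}}\label{sub:nec}

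\begin{lemma}[Simons~\cite{Sim}]\label{lem:simons}
Let $(u_n)$ be a uniformly bounded sequence of real functions on a nonempty set $E$. Suppose that $\sum_np_nu_n$ attains its supremum on $E$ whenever $p_n\ge0$ and $\sum_np_n=1$. Then
\[
\inf\Bigl\{\sup_Eu:u\in\operatorname{conv}\{u_1,u_2,\ldots\}\Bigr\}\le\sup_E\,\limsup_{n\to\infty}u_n.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:nec}]
For a bounded continuous function $f$ on $\A$, let $(\mu^f,\nu^f)$ be a solution of the game with the payoff $c(a,b)-f(a)$, and let $v(f)$ be its expected payoff in that game. The saddle inequalities against pure strategies show that $v(f)$ is finite and that
\begin{equation}\label{eq:nuf}
\cs(\mu^f)-\int f\,d\mu^f\le v(f)\le\hc(a,\nu^f)-f(a),\qquad a\in\A.
\end{equation}
A bounded perturbation does not change the sets of sensible strategies. Hence \eqref{eq:fubini} applies to $(\mu,\nu^f)$ for every $\mu\in\PP(\A)$. Integrating the second inequality in \eqref{eq:nuf} and using the first one, we obtain
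\begin{equation}\label{eq:vf}
v(f)=\min_{\mu\in\PP(\A)}\Bigl[\cs(\mu)-\int f\,d\mu\Bigr],
\end{equation}
and the minimum is attained at $\mu^f$. In particular, $v(f)$ is nonincreasing in $f$, and $\cs\ge v(0)$.

\emph{Step 1.} Let bounded continuous functions $f_n$ decrease pointwise to $0$. We show that $v(f_N)\ge v(0)-1$ for some $N$. Put
\[
E:=\{\mu\in\PP(\A):\cs(\mu)\le v(0)+\sup f_1\},\qquad u_n(\mu):=\int f_n\,d\mu-\cs(\mu).
\]
The functions $u_n$ are uniformly bounded on $E$. Let $p_n\ge0$, $\sum_np_n=1$, and $f:=\sum_np_nf_n$. Then $f$ is continuous and $0\le f\le f_1$, so
\[
\cs(\mu^f)=v(f)+\int f\,d\mu^f\le v(0)+\sup f_1.
\]
Thus $\mu^f\in E$. By \eqref{eq:vf}, the function $\sum_np_nu_n$ attains at $\mu^f$ its supremum over $E$, which equals $-v(f)$. By dominated convergence, $\lim_nu_n=-\cs\le-v(0)$ on $E$. Lemma~\ref{lem:simons} gives $N$ and a convex combination $f$ of $f_1,\ldots,f_N$ with $-v(f)\le-v(0)+1$. Since $f_N\le f$, we have $v(f_N)\ge v(f)\ge v(0)-1$.

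\emph{Step 2.} Let $d$ be a complete metric for $\A$, and let $D_n$ consist of the first $n$ terms of a dense sequence. For fixed $k\ge1$, the functions $a\mapsto k2^k\min\{1,k\,d(a,D_n)\}$ decrease pointwise to $0$ as $n\to\infty$. By Step~1, there is $n_k$ such that
\[
g_k(a):=k2^k\min\{1,k\,d(a,D_{n_k})\}
\]
satisfies $v(g_k)\ge v(0)-1$. Put $\nu_0:=\sum_{k\ge1}2^{-k}\nu^{g_k}\in\PP(\bb)$. Since $c(a,\cdot)$ is bounded above, it can be integrated term by term, and \eqref{eq:nuf} gives
\[
\hc(a,\nu_0)=\sum_{k\ge1}2^{-k}\hc(a,\nu^{g_k})\ge v(0)-1+\sum_{k\ge1}k\min\{1,k\,d(a,D_{n_k})\}.
\]
Hence $\hc(\cdot,\nu_0)$ is bounded below. If $\hc(a,\nu_0)\le t$, then $d(a,D_{n_k})<1/k$ for all $k>t-v(0)+1$. So every level set of $\hc(\cdot,\nu_0)$ is totally bounded, and its closure is compact because $d$ is complete.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
Let (i) hold, and let $r$ be as in (ii). Then $\{\A,\bb,c+r\}$ is a game. Adding $r$ changes each of the functions $c^+$, $c^-$, $\cs$, $\cf$, $\hc(\cdot,\nu_0)$, and $\hc(\mu_0,\cdot)$ by at most $\sup|r|$. Thus the sensible strategies, condition \eqref{eq:S}, and Assumption~\ref{as:coer} are preserved, and Theorem~\ref{th:main} gives (ii). Statement (iii) is a special case of (ii). Finally, (iii) implies (i) by Theorem~\ref{th:nec} and its symmetric version.
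\end{proof}

\subsection{Proof of Proposition~\ref{prop:box}}\label{sub:box}

\begin{proof}[Proof of Proposition~\ref{prop:box}]
Exchanging the players replaces $\varphi(u)$ with $-\varphi(-u)$ and $r(a,b)$ with $-r(b,a)$, which preserves all the hypotheses. It therefore suffices to verify Definition~\ref{def:game}(a), Assumption~\ref{as:coer}(a), and the first half of \eqref{eq:S}.

Fix $b=(y,t)$. The function $(x,s)\mapsto\xi(x,t)-\xi(y,s)$ is lower semi-continuous. It is bounded below, because $\xi\ge0$ and $\xi(y,\cdot)$ is upper semi-continuous on the compact space $T$. Since $\varphi$ is continuous and nondecreasing, Definition~\ref{def:game}(a) holds.

Let $\nu_0$ be the image of $\tau$ under $t\mapsto(o,t)$. By \eqref{eq:detect}, for every $n$,
\[
\hc((x,s),\nu_0)\ge\int_T\varphi(\xi(x,t))\,\tau(dt)-R\ge\varphi(0)-R+\delta\bigl(\varphi(n)-\varphi(0)\bigr)\mathbf 1\{x\notin K_n\}.
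\]
Hence $\hc(\cdot,\nu_0)$ is bounded below, and each of its level sets lies in one of the closed compact sets $K_n\times T$.

Finally, $\varphi(\xi(x,t))+|\varphi(0)|\ge0$. So for $a=(x,s)$ and $b=(y,t)$,
\[
c^+(a,b)\le\varphi(\xi(x,t))+|\varphi(0)|+R\le c(a,(o,t))+|\varphi(0)|+2R.
\]
It follows that $\int c^+\,d(\mu\otimes\nu)\le\cs(\mu)+|\varphi(0)|+2R$ for all strategies $\mu$ and $\nu$. Thus every $\mu$ with $\cs(\mu)<+\infty$ is sensible.
\end{proof}

\end{document}
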